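\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Contraction in Strongly Convex Optimal Control of a Linear-Gaussian System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the requirement of a contracting and Lipschitz closed loop excludes the optimal controller, and how much performance is then lost. We consider output feedback for a linear plant with $n$ states and white Gaussian noise. The objective is the long-run average of a strongly convex stage cost whose Hessian varies by at most a factor $\kappa$. We prove that the optimal closed loop is contracting and Lipschitz whenever $\kappa\le 1+1/(10n)$, and that for every $\kappa>1+1/n$ there is a single-input problem in which no such closed loop is optimal. For any $\kappa$, a Lipschitz bound $\gamma$ on the Youla parameter costs $O(\gamma^{-p})$ for every $p<p^\star$, where $p^\star$ is the order at which moments of the optimal closed-loop sensitivity stop decaying exponentially. Recurrent equilibrium networks achieve this rate. For smooth costs and a measurement matrix of full column rank, the loss is $\gamma^{-p^\star+o(1)}$. Finally, $p^\star\ge 2(\kappa+1)^2/(\kappa-1)^2$ in every dimension, and $2$ is the best exponent valid for all of these problems.
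\end{abstract}

\begin{IEEEkeywords}
Contraction, Youla parameterization, stochastic optimal control, moment Lyapunov exponent
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} a controller is safer when every candidate is stabilizing. For a partially-observed linear plant, Wang, Barbara, Revay and Manchester \cite{wang} parameterized all nonlinear controllers that give a contracting and Lipschitz closed loop. They treat these two properties as hard requirements and minimize an expected cost subject to them. Their motivating example of a nonlinear optimal policy comes from a convex, non-quadratic cost.

This leaves open whether the best controller belongs to the set being searched. For quadratic costs and Gaussian noise it does, since the LQG closed loop is linear and stable. One might expect the same for well-conditioned convex costs. We show that this can fail for costs arbitrarily close to quadratic. We identify, up to a constant factor, how close is close enough, and we quantify the trade-off between cost and Lipschitz bound beyond that point.

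\subsection{Background}

\paragraph{The Youla Parameterization and Stable Neural Models}
The Youla parameterization \cite{youla} represents a stabilizing controller by a stable system $\Q$. In \cite{wang}, $\Q$ is a recurrent equilibrium network (REN) \cite{revay}, a model class in which a Lipschitz bound can be prescribed. Extensions to nonlinear plants include \cite{barbara,furieri}. The approximation theorem of \cite{wang} assumes that the target $\Q$ is already contracting and Lipschitz. For static maps, universal approximation with a certified Lipschitz constant was recently established in \cite{goujon,murari}.

\paragraph{Optimality and Incremental Stability}
That optimality brings stability and robustness is a classical theme \cite{kalman}. For strongly convex problems, the sensitivity of an optimal \emph{plan} to its initial state decays exponentially \cite{shin,lin}, and monotonicity arguments give mean-square versions for stochastic problems, see e.g. \cite{peng}. Contraction \cite{lohmiller} asks for more. It must hold for every disturbance sequence, including those that force the controller to revise its plan at each step. Instability of \emph{locally} optimal learned policies is discussed in \cite{song}. Here the problem is convex and the policy is globally optimal.

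\paragraph{Moment Exponents and Regularity Theory}
The zero of a moment Lyapunov exponent governs the tails of random linear recursions \cite{kesten} and the separation of nearby trajectories of stochastic flows \cite{baxendale}. We show that it also governs a constrained control problem. Our conditions on $\kappa$ resemble those of Cordes and Meyers for elliptic equations \cite{cordes,meyers}. The proofs borrow several tools: Gehring's self-improvement argument \cite{gehring}, the splitting of an impulse response at half its lag \cite{glover}, Beurling's weighted convolution norms \cite{beurling}, Lipschitz truncation by maximal functions (see \cite{ambrosio} for Gaussian spaces), and Yomdin's rescaling of curves \cite{yomdin}.

\subsection{Contributions}
For the linear-Gaussian average-cost problem of Section~\ref{sec:setup}, with $n$ states and a cost of condition number $\kappa$, we prove the following.
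\begin{enumerate}
\item The threshold on $\kappa$ below which optimality always implies contraction lies between $1+1/(10n)$ and $1+1/n$ (Theorem~\ref{thm:threshold}). The sufficient condition does not depend on the time scales of the plant, the noise level, or the number of inputs and outputs.
\item For every $\kappa$, the optimal closed loop contracts in $p$-th moment for $2\le p<2(\kappa+1)^2/(\kappa-1)^2$, whatever the dimension (Proposition~\ref{prop:moments}).
\item Youla-RENs with Lipschitz bound $\gamma$ lose $O(\gamma^{-p})$ for every $p$ below the critical moment $p^\star$. If the cost is smooth and the measurement matrix has full column rank, no $\gamma$-Lipschitz Youla parameters achieve a better exponent (Theorem~\ref{thm:price}). This holds for each such problem, not only in the worst case.
\item The loss is always $O(\gamma^{-2})$, and no larger exponent is valid for all problems, even with $n=1$ (Proposition~\ref{prop:two}).
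\end{enumerate}

\section{Problem Setup}\label{sec:setup}

The plant is
\begin{equation}
x_+=Ax+Bu+d_x,\quad y=Cx+d_y,
\end{equation}
with $x\in\R^n$, $(A,B)$ stabilizable and $(A,C)$ detectable. The signals $d_x,d_y$ are independent, white, zero-mean and Gaussian, with positive definite covariances. The cost of a controller is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,g(x_t,u_t),
\]
and $J^\star$ is its infimum over all causal measurable functions of $y$. The stage cost is $C^2$ and satisfies
\begin{equation}\label{eq:kappa}
M\preceq\nabla^2g\preceq\kappa M
\end{equation}
for some matrix $M\succ0$ and some $\kappa>1$. Since $M$ is arbitrary, $\kappa$ measures only the departure of $g$ from a quadratic. We write $k=(\kappa-1)/(\kappa+1)$.

Let $P\succ0$ and $K$ be the LQR value matrix and gain for the weight $M$. Let $\Sigma$ be the steady-state Kalman prediction covariance, $F$ the filter gain, and $L=AF$. We take $x_0\sim\mathcal N(0,\Sigma)$, independent of the noise, and $\hat x_0=0$. The controller architecture of \cite{wang} is
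\begin{equation}\label{eq:youla}
\hat x_+=A\hat x+Bu+L\tilde y,\quad u=-K\hat x+\Q(\tilde y),
\end{equation}
where $\tilde y=y-C\hat x$. With these gains $\tilde y$ is an i.i.d. Gaussian sequence that does not depend on the control.

A system is \emph{contracting} if any two state trajectories with a common input satisfy $|\chi^a_t-\chi^b_t|\le c\alpha^t|\chi^a_0-\chi^b_0|$, with $c$ and $\alpha<1$ independent of the input. It is \emph{$\gamma$-Lipschitz} if its incremental $\ell^2$ gain, from a fixed initial state, is at most $\gamma$. By \cite[Prop.~1]{wang}, the locally Lipschitz state-space controllers with a contracting and Lipschitz closed loop are those of the form \eqref{eq:youla} with $\Q$ contracting and Lipschitz. We study
\[
\Delta(\gamma)=\inf\{J:\Q\text{ is contracting and $\gamma$-Lipschitz}\}-J^\star .
\]
One result needs a further assumption:
\begin{itemize}
\item[(S)] $g$ is $C^\infty$, each of its derivatives of order at least two is bounded, and $C$ has rank $n$.
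\end{itemize}
Under (S) the matrix $F$ also has rank $n$.

Throughout, $c>0$ and $\alpha\in(0,1)$ denote constants that may depend on the problem and may change from line to line. We write $E_t$ for expectation conditional on $\tilde y$ up to time $t$.

\section{The Optimal Youla Parameter}

We use the standard separation argument \cite{wonham}. The filtered estimate $s=\hat x+F\tilde y$ satisfies
\[
s_+=As+Bu+F\tilde y_+ .
\]
The error $x_t-s_t$ has a fixed Gaussian law and is independent of the measurements up to time $t$. Hence $Eg(x_t,u_t)=E\bar g(z_t)$, where $z=(s,u)$ and $\bar g$ is $g$ averaged over this error. The function $\bar g$ inherits \eqref{eq:kappa} and the smoothness in (S). The Bellman equation is
\begin{equation}\label{eq:bellman}
V(s)+\bar J=\min_u\{\bar g(s,u)+EV(As+Bu+F\tilde y)\}.
\end{equation}
Call $V$ \emph{regular} if it is strongly convex with Lipschitz gradient. Let $\pi(s)$ be the minimizer and $f(s)=As+B\pi(s)$. The optimal closed loop is
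\begin{equation}\label{eq:loop}
s_+=f(s)+F\tilde y_+,
\end{equation}
and its Youla parameter $\Q^\star:\tilde y\mapsto\tilde u$ is
\[
\hat x_+=f(\hat x+F\tilde y),\quad \tilde u=\pi(\hat x+F\tilde y)+K\hat x .
\]

\subsection{Existence and Mean-Square Contraction}

The first proposition collects basic facts. The prefix $\delta$ denotes the difference between two trajectories driven by the same $\tilde y$, which we extend to negative times as an i.i.d. sequence.

\begin{prop}\label{prop:basic}
The following hold.
\begin{enumerate}
\item Equation \eqref{eq:bellman} has a regular solution with $P\preceq\nabla^2V\preceq\kappa P$ almost everywhere. All regular solutions give the same Lipschitz policy $\pi$. Under (S), each derivative of $\pi$ of order at least one is bounded.
\item For any two initial states of \eqref{eq:loop},
\begin{equation}\label{eq:ms}
E|\delta s_t|^2\le c\alpha^t|\delta s_0|^2 .
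\end{equation}
There is a causal stationary solution $s^\star$, and
\begin{equation}\label{eq:iss}
|s^\star_t|\le c\sum_{j\ge0}\alpha^j(1+|\tilde y_{t-j}|).
\end{equation}
\item The policy $\pi$ is optimal. With $z^\star=(s^\star,\pi(s^\star))$, every controller with $J<\infty$ satisfies
\begin{equation}\label{eq:gap}
\frac{J-J^\star}{c}\le\limsup_{T\to\infty}\frac1T\sum_{t<T}E|z_t-z_t^\star|^2\le c(J-J^\star).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $V$ be a regular solution and $\lambda_t=\nabla V(s_t)$ along \eqref{eq:loop}. The first-order condition and the envelope theorem give, for all vectors $(s',u')$,
\begin{equation}\label{eq:foc}
\nabla\bar g(z_t)^\top(s',u')=\lambda_t^\top s'-(E_t\lambda_{t+1})^\top(As'+Bu').
\end{equation}

\textit{Proof of Claim 2.} Subtracting two copies of \eqref{eq:foc} gives
\begin{equation}\label{eq:mono}
\delta\lambda_t^\top\delta s_t=\delta\nabla\bar g(z_t)^\top\delta z_t+E_t[\delta\lambda_{t+1}^\top\delta s_{t+1}].
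\end{equation}
The left side is comparable to $|\delta s_t|^2$, and the first term on the right is at least $|\delta z_t|^2/c$. This proves \eqref{eq:ms}. Consequently the solutions started from zero at time $-N$ converge in mean square as $N\to\infty$, to a stationary solution $s^\star$.

Normalize $\min V=0$. Jensen's inequality gives
\[
V(f(s))\le V(s)+\bar J-\bar g(s,\pi(s))\le\alpha^2V(s)+c.
\]
Since $|\nabla V|^2\le cV$, the function $\sqrt V$ is Lipschitz. Thus
$\sqrt{V(s_+)}\le\alpha\sqrt{V(s)}+c(1+|\tilde y_+|)$. This proves \eqref{eq:iss} and bounds the moments of every solution with a fixed initial state.

\textit{Proof of Claim 1.} The Bellman operator preserves the bounds $P\preceq\nabla^2V\preceq\kappa P$, because partial minimization takes Schur complements and $P$ solves the Riccati equation. Let $V_N$ be its iterates from $V_0(s)=\frac12s^\top Ps$, and put $W=V_1-V_0$.

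For $\tau\in[0,1]$, let $s_N^\tau(s)$ be the optimal final state of the $N$-step problem with initial state $s$ and terminal cost $V_0+\tau W$. The envelope theorem gives
\[
V_{N+1}(s)-V_N(s)=\int_0^1EW(s_N^\tau(s))\,d\tau .
\]
The proof of \eqref{eq:ms} applies to these finite-horizon problems, uniformly in $N$ and $\tau$. Comparison with $u=-Ks$ gives $E|s_N^\tau(s)|^2\le c(N+1+|s|^2)$. As $\nabla W$ grows at most linearly, the values of $V_{N+1}-V_N$ at $s$ and at $0$ differ by at most $c\alpha^N(1+|s|^2)$. So $V_N-V_N(0)$ converges to a regular solution of \eqref{eq:bellman}.

Given two regular solutions, run their policies from the same state. Identity \eqref{eq:mono} still holds, and summing it gives
\[
\sum_{t<T}E|\delta z_t|^2\le c\,(E|\delta s_T|^2)^{1/2}.
\]
The right side is bounded, so the series converges. The right side then tends to zero, and hence $\delta z_0=0$.

Strong convexity in $u$ makes $\pi$ Lipschitz. Under (S), $EV(\cdot+F\tilde y)$ is a convolution with a nondegenerate Gaussian, so its derivatives of order at least two are bounded. The implicit function theorem gives the last assertion.

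\textit{Proof of Claim 3.} By \eqref{eq:kappa}, the quantity
\[
\bar g(z_t)-\bar g(z_t^\star)-\nabla\bar g(z^\star_t)^\top(z_t-z_t^\star)
\]
is comparable to $|z_t-z_t^\star|^2$. By \eqref{eq:foc}, the expectations of the linear terms telescope. If $J<\infty$ then $E|s_T|^2=O(T)$, so the boundary terms are $O(\sqrt T)$. This proves \eqref{eq:gap} with $E\bar g(z_0^\star)$ in place of $J^\star$. By \eqref{eq:ms}, the policy $\pi$ attains that value.
\end{proof}

\subsection{Contraction in Higher Moments}

The state $s^\star_t$ is a Lipschitz function of $\tilde y_0$, so the sensitivity $D_t=\partial s_t^\star/\partial\tilde y_0$ exists almost surely. Define the moment Lyapunov exponent and the \emph{critical moment} by
\begin{align*}
\Lambda(p)&=\limsup_{t\to\infty}\tfrac1t\log E\|D_t\|^p,\\
p^\star&=\sup\{p\ge2:\Lambda(p)<0\}.
\end{align*}
By \eqref{eq:ms}, $\Lambda(2)<0$. H\"older's inequality then shows that $\Lambda(p)\le0$ implies $\Lambda<0$ on $[2,p)$.

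It is convenient to use coordinates in which the LQR problem is lossless. With $M_{uu}$ the input block of $M$, put
\begin{gather*}
\chi=P^{1/2}\delta s,\quad v=(M_{uu}+B^\top PB)^{1/2}(\delta u+K\delta s),\\
\zeta=M^{1/2}\delta z,\quad w=\tfrac{2}{\kappa+1}M^{-1/2}\,\delta\nabla\bar g(z).
\end{gather*}
Then \eqref{eq:kappa} gives $|w-\zeta|\le k|\zeta|$. Completing the square gives
\begin{equation}\label{eq:lossless}
\begin{bmatrix}\chi_+\\ \zeta\end{bmatrix}=
\begin{bmatrix}\hat A&\hat B\\ \hat C&\hat D\end{bmatrix}
\begin{bmatrix}\chi\\ v\end{bmatrix},\quad
|\chi_+|^2+|\zeta|^2=|\chi|^2+|v|^2,
\end{equation}
with $\hat A$ stable. Thus $\zeta=\Ob\chi_0+Gv$, where $(\Ob\chi)_j=\hat C\hat A^j\chi$ and $G$ is the causal $\ell^2$ isometry with impulse response $G_0=\hat D$, $G_j=\hat C\hat A^{j-1}\hat B$.

Consider two solutions of \eqref{eq:loop} driven by the same Gaussian $\tilde y$. Pair their difference with the response of \eqref{eq:lossless} to an impulse at time $t$. Polarizing the energy identity and summing gives $\sum_jG_j^\top\zeta_{t+j}=v_t$. Summing \eqref{eq:foc} along the same impulse response gives $E_t\sum_jG_j^\top w_{t+j}=0$. Therefore
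\begin{equation}\label{eq:key}
v_t=E_t\sum_{j\ge0}G_j^\top(\zeta_{t+j}-w_{t+j}).
\end{equation}

\begin{prop}\label{prop:moments}
For $2\le p<2/k^2$ and any two initial states of \eqref{eq:loop}, $E|\delta s_t|^p\le c\alpha^t|\delta s_0|^p$. In particular,
\[
p^\star\ge2\left(\frac{\kappa+1}{\kappa-1}\right)^2>2 .
\]
\end{prop}

\begin{proof}
The adjoint of $G$ has norm at most one, so \eqref{eq:key} and \eqref{eq:lossless} give
\[
E\sum_t|v_t|^2\le k^2E\sum_t|\zeta_t|^2=k^2\Big(|\chi_0|^2+E\sum_t|v_t|^2\Big).
\]
Thus $E\sum_t|v_t|^2\le\beta|\chi_0|^2$ with $\beta=k^2/(1-k^2)$. Let $Y_t=|\chi_0|^2+\sum_{j<t}|v_j|^2$, and let $Y=\sum_t|\zeta_t|^2$ be its limit. Since $|\chi_t|^2\le Y_t$, the Markov property gives $E_tY\le(1+\beta)Y_t$.

Fix $h\ge Y_0>0$ and stop at the first $t$ with $Y_{t+1}>h$. This is a stopping time because $v_t$ is known at time $t$. It is finite exactly when $Y>h$, and then $Y_t\le h$. Hence
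\[
U(h):=E\max(Y-h,0)\le\beta h\Pr(Y>h)=-\beta hU'(h)
\]
for almost every $h\ge Y_0$. So $h^{1/\beta}U(h)$ is nonincreasing. Since $U(Y_0)\le\beta Y_0$ and $1+1/\beta=1/k^2$,
\[
\Pr(Y>2h)\le U(h)/h\le\beta\,(Y_0/h)^{1/k^2}.
\]
It follows that $\sum_tE|\delta s_t|^p\le cEY^{p/2}\le c|\delta s_0|^p$. Restarting at time $t$ gives $\sum_{j\ge t}E|\delta s_j|^p\le cE|\delta s_t|^p$, which implies exponential decay. Fatou's lemma transfers this decay to $E\|D_t\|^p$.
\end{proof}

\subsection{The Contraction Threshold}

We now turn from random inputs to arbitrary ones.

\begin{thm}\label{thm:threshold}
Let $n\ge1$.
\begin{enumerate}
\item If $\kappa\le1+1/(10n)$, then $\Q^\star$ is contracting and Lipschitz. Hence $\Delta(\gamma)=0$ for all large $\gamma$.
\item If $\kappa>1+1/n$, there is a single-input plant with $n$ states and $C=I$, a choice of noise covariances, and a cost
\[
g(x,u)=\tfrac\epsilon2|x|^2+r(u),\quad \epsilon>0,\quad 1\le r''\le\kappa,
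\]
satisfying (S), for which $\Q^\star$ is not contracting and $p^\star<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Proof of Claim 1.} We use \eqref{eq:key} to derive a sector bound on $\pi$ that holds at every pair of states, and then apply a small-gain argument. The main step is to weight time so that the bounds depend on the plant only through $n$. Put $\nu=2n+1$. Since $k\le1/(20n+1)$, we have $k\nu\le1/7$.

\emph{Step 1: weights.} The matrix in \eqref{eq:lossless} is an isometry, so $\hat A^\top\hat A+\hat C^\top\hat C=I$ and $\hat A\hat A^\top+\hat B\hat B^\top\preceq I$. Taking traces of the two Gramians gives
\[
\sum_j\|\hat C\hat A^j\|^2\le n,\quad \sum_j\|\hat A^j\hat B\|^2\le n .
\]
Let $a_0=1$ and $a_j=\|\hat A^{\lfloor(j-1)/2\rfloor}\hat B\|^2$ for $j\ge1$. This sequence is nonincreasing, and $\|G_j\|^2\le a_j\|\hat C\hat A^{\lceil(j-1)/2\rceil}\|^2$ for $j\ge1$. With the convention $0/0=0$,
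\begin{equation}\label{eq:a}
\sum_ja_j\le\nu,\quad\sum_j\|G_j\|^2/a_j\le\nu .
\end{equation}
Define $\omega_j=\sum_{l\ge0}4^{-l}a_{\lfloor j/2^l\rfloor}$. Then $\omega$ is nonincreasing, $\omega\ge a$, $\sum_j\omega_j\le2\nu$, and $\omega_{\lfloor j/2\rfloor}\le4\omega_j$. Splitting a convolution at its midpoint gives
\begin{equation}\label{eq:conv}
\sum_{t+j=m}\omega_ta_j\le3\nu\,\omega_{\lfloor m/2\rfloor}\le12\nu\,\omega_m .
\end{equation}
Write $\|v\|_\omega^2=\sum_j\omega_jE|v_j|^2$. Because $G$ is a causal isometry and $\omega$ is nonincreasing, $\|Gv\|_\omega\le\|v\|_\omega$.

\emph{Step 2: a sector bound.} Start \eqref{eq:loop} from any two states with the same Gaussian $\tilde y$. By \eqref{eq:key}, \eqref{eq:a} and Cauchy--Schwarz,
\[
E|v_t|^2\le k^2\nu\sum_ja_jE|\zeta_{t+j}|^2 .
\]
For $t=0$ this gives $|v_0|\le k\sqrt\nu\|\zeta\|_\omega$. With \eqref{eq:conv} it gives $\|v\|_\omega\le\sqrt{12}\,k\nu\|\zeta\|_\omega$. Also $\|\zeta\|_\omega\le\|\Ob\chi_0\|_\omega+\|v\|_\omega$, and these norms are finite by \eqref{eq:ms}. Since $\sqrt2/(7-\sqrt{12})\le2/5$,
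\begin{equation}\label{eq:sector}
\sqrt{2\nu}\,|v_0|\le\frac{\sqrt2\,k\nu}{1-\sqrt{12}\,k\nu}\|\Ob\chi_0\|_\omega\le\frac25\|\Ob\chi_0\|_\omega .
\end{equation}
Both $v_0$ and $\chi_0$ are determined by the two states, so \eqref{eq:sector} is a deterministic property of $\pi$.

\emph{Step 3: arbitrary inputs.} Now drive two solutions of \eqref{eq:loop} by any common sequence $\tilde y$. Fix $T$, replace $v_t$ by zero for $t\ge T$, and let $\zeta$ be the resulting output of \eqref{eq:lossless}. In the unweighted $\ell^2$ norm, $\|\zeta\|\le|\chi_0|+\|v\|$. From $\zeta_{t+\cdot}=\Ob\chi_t+Gv_{t+\cdot}$ we get
\[
\|\Ob\chi_t\|_\omega\le\|\zeta_{t+\cdot}\|_\omega+\|v_{t+\cdot}\|_\omega .
\]
Take the $\ell^2$ norm over $t$, and use $\sum_j\omega_j\le2\nu$ and \eqref{eq:sector}:
\[
\|v\|\le\tfrac25(\|\zeta\|+\|v\|)\le\tfrac25|\chi_0|+\tfrac45\|v\| .
\]
So $\|\zeta\|\le3|\chi_0|$ for every $T$. Restarting at time $t$ gives $\sum_{j\ge t}|\delta s_j|^2\le c|\delta s_t|^2$, with $c$ independent of the input. This implies contraction.

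For two different inputs and a common initial state, changing one sample at a time gives
$|s_t^a-s_t^b|\le c\sum_{j\le t}\alpha^{t-j}|\tilde y_j^a-\tilde y_j^b|$. Since $\pi$ is Lipschitz, so is $\Q^\star$.

\textit{Proof of Claim 2.} We use $n$ unstable modes with widely separated time scales. For small $\theta>0$, let
\[
\rho_i=\exp(-\theta^i),\quad A=\operatorname{diag}(1/\rho_1,\dots,1/\rho_n),\quad B=A\one,
\]
where $\one$ is the vector of ones. This pair is controllable. Take $C=I$ and both noise covariances equal to $\epsilon I$. Let $\psi$ be smooth and odd, with $\psi'\in[1/\kappa,1]$ constant outside a compact set. Define $r$ by $r'=\psi^{-1}$. Then (S) holds, and \eqref{eq:kappa} holds with $M=\operatorname{diag}(\epsilon I,1)$. We will choose $\psi$ first, then $\theta$, then $\epsilon$.

\emph{Step 1: the limit $\epsilon\to0$.} The value functions constructed in Proposition~\ref{prop:basic} are even, so $\nabla V(0)=0$ and $\pi(0)=0$. The matrices $P$ are bounded above for $\epsilon\le1$. They are also bounded away from zero, since any input that brings the noiseless plant to rest satisfies $s_0=-\sum_tA^{-t-1}Bu_t$, and hence $|s_0|^2\le c\sum_tu_t^2$.

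Along a sequence $\epsilon\to0$, the maps $\nabla V$ and $\pi$ therefore converge locally uniformly, and the limit of $\nabla V$ is bi-Lipschitz. Let $f_0$ be the limit of $f$. Along an orbit of $f_0$, \eqref{eq:foc} becomes
\[
\lambda_t=A\lambda_{t+1},\quad r'(u_t)=-B^\top\lambda_{t+1}.
\]
Thus $\lambda_t=A^{-t}\lambda_0\to0$, so $s_t\to0$ and $s_0=S(\lambda_0)$, where
\[
S(\lambda)=\sum_{t\ge0}A^{-t}\one\,\psi(\one^\top A^{-t}\lambda).
\]
The map $S$ has a positive definite Jacobian, and $f_0(S(\lambda))=S(A^{-1}\lambda)$. Hence $\det(I-Df_0)$ at $S(\one)$ has the sign of $\det\Xi$, where $\Xi$ is the Jacobian of $S(\lambda)-S(A^{-1}\lambda)$ at $\lambda=\one$:
\[
\Xi_{ij}=\psi'(n)-\sum_{t\ge1}(1-\rho_i)\rho_i^{t-1}\,\rho_j^t\,\psi'\Big(\sum_l\rho_l^t\Big).
\]

\emph{Step 2: the limit $\theta\to0$.} Regard $t$ in row $i$ as a geometric random variable. As $\theta\to0$, $\rho_i^t$ converges in law to a uniform variable $\sigma$ on $(0,1)$. Moreover $\rho_j^t\to0$ for $j<i$ and $\rho_j^t\to1$ for $j>i$. So the argument of $\psi'$ converges to $n-i+\sigma$.

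For $0\le i\le n$, put $h_i=\kappa$ if $n-i$ is odd and $h_i=1$ otherwise. Choose $\psi$ with $\psi'(n)=1/h_0$ and with $\psi'$ close in $L^1$ to $1/h_i$ on $(n-i,n-i+1)$ for $1\le i\le n$. For small $\theta$, $\Xi$ is then as close as we wish to
\[
\Xi_0=h_0^{-1}\one\one^\top-\operatorname{diag}(h_1,\dots,h_n)^{-1}\,\Upsilon,
\]
where $\Upsilon$ has entries $0$ below, $1/2$ on, and $1$ above the diagonal. Since $\one^\top\Upsilon^{-1}=(2,-2,2,\dots)$, the matrix determinant lemma gives
\begin{align*}
2^nh_0h_1\cdots h_n\det\Xi_0&=(-1)^nh_0+2\sum_{i=1}^n(-1)^{n-i}h_i\\
&=1-n(\kappa-1)<0 .
\end{align*}
Fix $\psi$ and $\theta$ with $\det\Xi<0$.

\emph{Step 3: returning to $\epsilon>0$.} The map $s\mapsto s-f_0(s)$ has local degree $-1$ at $S(\one)$. Degree is preserved under small uniform perturbations. So for some $\epsilon>0$, the smooth map $f$ has a point $\bar s$ with $\det(I-Df(\bar s))<0$. Then $Df(\bar s)$ has a real eigenvalue greater than one. The constant input with $F\tilde y=\bar s-f(\bar s)$ makes $\bar s$ an unstable equilibrium of \eqref{eq:loop}. Thus $\Q^\star$ is not contracting.

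Matrices close enough to $Df(\bar s)$ preserve and expand a cone around its unstable subspace. Their products of length $t$ therefore have norm at least $\mu^t/c$, for some $\mu>1$. Since $F$ is invertible, $s^\star$ stays in the corresponding neighborhood of $\bar s$ for $t$ steps with probability at least $\alpha^t/c$. Hence $\Lambda(p)\ge p\log\mu+\log\alpha$, and $p^\star<\infty$.
\end{proof}

\section{The Price of a Lipschitz Bound}

When $\Q^\star$ is not contracting, its sensitivity can be large on rare noise sequences. The next theorem relates the probability of those sequences to the cost of a Lipschitz bound.

\begin{thm}\label{thm:price}
Consider any problem of Section~\ref{sec:setup}.
\begin{enumerate}
\item For every $p<p^\star$, $\Delta(\gamma)=O(\gamma^{-p})$. This rate is achieved by RENs consisting of a delay line of length $N=O(\log\gamma)$ and a feedforward ReLU network, for which $\sqrt N$ times the product of the layers' spectral norms is at most $\gamma$.
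\item If (S) holds, then, with $\log0=-\infty$,
\[
\lim_{\gamma\to\infty}\frac{\log\Delta(\gamma)}{\log\gamma}=-p^\star .
\]
\end{enumerate}
\end{thm}

We use two known results besides Kirszbraun's extension theorem. For $q>1$, the centered Hardy--Littlewood maximal operator over Euclidean balls is bounded on $L^q(\R^d)$ with a constant independent of $d$ \cite{stein}. Every $1$-Lipschitz map between Euclidean spaces is a locally uniform limit of ReLU networks whose weight matrices have spectral norm at most one \cite{goujon}.

\begin{proof}
\textit{Proof of Claim 1.} Fix $q$ with $\max(p,2)<q<p^\star$, and $\epsilon\in(0,1)$ with $q-2\epsilon>p$. Let $\Gamma$ be large.

\emph{Step 1: finite memory.} The stationary optimal Youla output is $\tilde u^\star=\pi(s^\star)+K(s^\star-F\tilde y)$. Let $\xi\in\R^d$ be the vector $(\tilde y_{-N+1},\dots,\tilde y_0)$, rescaled to be standard Gaussian, and let $\phi(\xi)=E[\tilde u_0^\star\mid\xi]$. By \eqref{eq:ms}, we can take $N=\lceil c\log\Gamma\rceil$ such that
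\[
E|\tilde u_0^\star-\phi(\xi)|^2\le\Gamma^{-q}.
\]
The function $\phi$ is Lipschitz, with a constant that may grow with $N$. However, Jensen's inequality and $\Lambda(q)<0$ give
\[
\|\nabla\phi\|_{L^q}\le c\Big(1+\sum_t(E\|D_t\|^q)^{1/q}\Big)\le c
\]
uniformly in $N$, where the norm refers to Gaussian measure. By \eqref{eq:iss}, each moment of $\phi(\xi)$ is also bounded uniformly in $N$.

\emph{Step 2: Lipschitz truncation.} Let $\mathcal M(\xi)$ be the supremum of the Lebesgue averages of $\|\nabla\phi\|$ over balls centered at $\xi$ of radius at most $1/d$. If $|\xi|\le d$, the Gaussian density varies by a bounded factor on these balls. Apply the maximal inequality to $\|\nabla\phi\|$ times the $q$-th root of that density. This gives $E[\mathcal M(\xi)^q;\,|\xi|\le d]\le c$. Hence the set
\[
\Omega=\{\xi:|\xi|\le d,\ \mathcal M(\xi)\le\Gamma,\ |\phi(\xi)|\le\Gamma^\epsilon\}
\]
has $\Pr(\xi\notin\Omega)\le c\Gamma^{-q}$.

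Let $\xi,\xi'\in\Omega$ and $R=2d|\xi-\xi'|$. Suppose first that $R\le1/d$. Integrating along rays shows that the average of $|\phi-\phi(\xi)|$ over the ball of radius $R$ about $\xi$ is at most $R\Gamma$, and similarly for $\xi'$. The two balls share a fraction at least $(1-1/(2d))^d\ge1/2$ of their volume, so $|\phi(\xi)-\phi(\xi')|\le4R\Gamma$. If $R>1/d$, use $|\phi(\xi)-\phi(\xi')|\le2\Gamma$. Together these show that $\phi$ is $8d^2\Gamma$-Lipschitz on $\Omega$.

Extend $\phi$ from $\Omega$ by Kirszbraun's theorem and project onto the ball of radius $\Gamma^\epsilon$. The result $\tilde\phi$ is $8d^2\Gamma$-Lipschitz and equals $\phi$ on $\Omega$. The moment bounds give
\[
E|\phi(\xi)-\tilde\phi(\xi)|^2\le c\,\Gamma^{2\epsilon-q}.
\]
By \cite{goujon} and dominated convergence, we can replace $\tilde\phi$ by a ReLU network with the same error bound, up to a constant, whose layer norms have product at most $8d^2\Gamma$.

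\emph{Step 3: the controller.} Let $\Q$ apply this network to the last $N$ innovations. This is a contracting REN \cite{revay}. Each input sample enters $N$ outputs, so $\Q$ has Lipschitz bound $c\sqrt Nd^2\Gamma\le c\,\Gamma(\log\Gamma)^{5/2}$. Up to a decaying transient, $z-z^\star$ is the output of a stable linear system driven by $\tilde u-\tilde u^\star$. Thus \eqref{eq:gap} gives $J-J^\star\le c\Gamma^{2\epsilon-q}$. Taking $\Gamma=\gamma/(\log\gamma)^3$ proves the claim.

\textit{Proof of Claim 2.} In view of Claim 1, it suffices to show that if $\Delta(\gamma)\le\gamma^{-q}$ for arbitrarily large $\gamma$, then $q\le p^\star$. Let $\ell\ge1$ bound $\|Df\|$.

We use twice the following consequence of H\"older's inequality. For any $\vartheta<1$, a bounded shift in the mean of a nondegenerate Gaussian vector raises a probability $\varrho$ to at most $c\varrho^\vartheta$.

\emph{Step 1: large sensitivity forces separation.} Fix a unit vector $e$. Let $\sigma_j(\tau)$ be the value of $s_j^\star$ when $\tilde y_0$ is replaced by $\tilde y_0+\tau e$. Fix $b>1$ and an integer $m\ge2$ with $b^m\ge\ell+1$. We claim there is $\eta>0$ such that, for every noise sequence, every $t$ and every $\tau_0>0$, the inequalities
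\begin{equation}\label{eq:close}
\big|\sigma_j(\tfrac im\tau_0b^{-j})-\sigma_j(0)\big|\le\eta,\quad 0\le j\le t,\ 0\le i<m,
\end{equation}
imply $|D_te|\le b^t/\tau_0$.

Put $\varphi_j(\tau)=\sigma_j(\tau_0b^{-j}\tau)-\sigma_j(0)$ for $\tau\in[0,1]$. We show by induction that $|\varphi_j^{(m)}|\le\eta$ on $[0,1]$ for $j\le t$. This holds for $j=0$ because $\varphi_0$ is affine. If it holds for $j$, then \eqref{eq:close} and polynomial interpolation bound all derivatives of $\varphi_j$ up to order $m$ by $c_m\eta$, with $c_m$ depending only on $m$. Now
\[
\varphi_{j+1}(\tau)=f\big(s_j^\star+\varphi_j(\tau/b)\big)-f(s_j^\star).
\]
In the $m$-th derivative, every term other than the one containing $\varphi_j^{(m)}$ is at least quadratic in derivatives of $\varphi_j$. The derivatives of $f$ are bounded, so for small $\eta$,
\[
|\varphi_{j+1}^{(m)}|\le b^{-m}(\ell\eta+c\eta^2)\le\eta.
\]
Taking also $c_m\eta\le1$ gives $|\varphi_t'(0)|\le1$, which is the claim.

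\emph{Step 2: separation is costly.} Let $\gamma\ge1$, and let $\Q$ be $\gamma$-Lipschitz with finite cost $J$. Under \eqref{eq:youla}, the map $\tilde y\mapsto s$ is $c\gamma$-Lipschitz. Choose $\tau_0=1/(c'\gamma)\le1$ so that changing one sample of $\tilde y$ by at most $\tau_0$ changes each $s_t$ by at most $\eta/3$.

Fix $j\ge0$ and $|\tau|\le\tau_0$. By \eqref{eq:gap}, for any $\epsilon>0$ there is a time $T\ge j$ for which the event $\mathcal E=\{|s_T-s_T^\star|>\eta/3\}$ has probability at most $c(J-J^\star)+\epsilon$. If adding $\tau e$ to $\tilde y_{T-j}$ moves $s_T^\star$ by more than $\eta$, then the original or the shifted sequence lies in $\mathcal E$. By stationarity, and taking the infimum over $\Q$ and $\epsilon$,
\[
\Pr(|\sigma_j(\tau)-\sigma_j(0)|>\eta)\le c\,\Delta(\gamma)^\vartheta .
\]
A union bound over \eqref{eq:close}, with $e$ ranging over an orthonormal basis, gives
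\begin{equation}\label{eq:tail}
\Pr(\|D_t\|>c\,b^t\gamma)\le c\,(t+1)\,\Delta(\gamma)^\vartheta ,
\end{equation}
where $c$ depends on $b$ and $\vartheta$ but not on $t$ or $\gamma$.

\emph{Step 3: from one scale to all scales.} Put $\Phi_{t,j}=Df(s^\star_{t-1})\cdots Df(s_j^\star)$. Since $D_t=\Phi_{t,0}F$ and $F$ has rank $n$, the norms of $D_t$ and $\Phi_{t,0}$ are comparable.

Take a large $\gamma$ with $\Delta(\gamma)\le\gamma^{-q}$. By \eqref{eq:ms}, the probability that $\|D_t\|>1$ for some $t>c_1\log\gamma$ is at most $\gamma^{-q}$, where $c_1$ does not depend on $b$ or $\vartheta$. For smaller $t$ apply \eqref{eq:tail}, with $b$ and $\vartheta$ close to one. It follows that for each $q'<q$ there are arbitrarily large $H$ with
\[
\Pr\big(\sup\nolimits_t\|\Phi_{t,0}\|>H\big)\le H^{-q'}.
\]

Fix $R>0$. The ball $|s|\le R$ has positive stationary probability, and moving $s_{-1}^\star$ within it shifts the mean of $s_0^\star$ by a bounded amount. So, for each $q'<q$, there are also arbitrarily large $H$ with
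\begin{equation}\label{eq:restart}
\sup_{|s|\le R}\Pr\big(\sup\nolimits_t\|\Phi_{t,0}\|>H\,\big|\,s_{-1}^\star=s\big)\le H^{-q'} .
\end{equation}

Divide the trajectory into runs as follows. Wait for a time $j\ge0$ with $|s_j^\star|\le R$. End the run at the first $t$ with $\|\Phi_{t,j+1}\|>H$, and then start waiting again. Let $Z$ be the total number of completed runs. By \eqref{eq:restart} and the strong Markov property, $\Pr(Z\ge i)\le H^{-q'i}$. If $O_t$ counts the times $0\le j<t$ with $|s_j^\star|>R$, then
\[
\|\Phi_{t,0}\|\le(\ell^2H)^{Z+1}\,\ell^{O_t}.
\]

Let $2\le p<p'<q'$. For $H$ large, the first factor has a finite $p'$-th moment, independent of $t$. For the second, $O_t\le R^{-1}\sum_{j<t}|s_j^\star|$. By \eqref{eq:iss}, the exponential growth rate of any fixed moment of $\ell^{O_t}$ is at most $\log E\exp(c(1+|\tilde y_0|)/R)$, with $c$ independent of $R$. This tends to zero as $R\to\infty$. H\"older's inequality now gives $\Lambda(p)\le0$. Since this holds for every $p\in[2,q)$, we conclude that $q\le p^\star$.
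\end{proof}

\begin{cor}
For the problems in Claim 2 of Theorem~\ref{thm:threshold}, no contracting and Lipschitz Youla parameter is optimal. The smallest Lipschitz bound that permits excess cost $\epsilon$ grows as $\epsilon^{-1/p^\star+o(1)}$ when $\epsilon\to0$.
\end{cor}

\begin{proof}
Here (S) holds and $p^\star<\infty$, so $\Delta(\gamma)=\gamma^{-p^\star+o(1)}$. Since $\Delta$ is nonincreasing, it is positive for every $\gamma$. Inverting the relation gives the second statement.
\end{proof}

In these problems, any learning procedure over \eqref{eq:youla} that approaches the optimal cost must let the Lipschitz bound of $\Q$ diverge.

\section{A Scalar Example}

Proposition~\ref{prop:moments} and Theorem~\ref{thm:price} give $\Delta(\gamma)=O(\gamma^{-2})$ for every problem of Section~\ref{sec:setup}. A first-order plant shows that this exponent cannot be raised.

\begin{prop}\label{prop:two}
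For every $q>2$ there is a problem with $n=1$ and cost $\frac12x^2+r(u)$, satisfying (S) and \eqref{eq:kappa} for some $\kappa$, such that $\Delta(\gamma)\ge\gamma^{-q}$ for all large $\gamma$.
\end{prop}

\begin{proof}
Take $A=a\ge4$ and $B=C=1$, and scale the noise so that $\xi=F\tilde y$ has unit variance. We choose the closed loop first and then find a cost for which it is optimal. Let $\phi:\R\to[0,1]$ be smooth and even, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Let $f$ be odd with
\[
f'(s)=\frac1{4a}+\frac a2\,\phi(a^2s).
\]
Then $1/(4a)\le f'\le3a/4$, and for every $s$,
\[
aEf'(s+\xi)\le\frac14+\frac1{2\sqrt{2\pi}}<\frac12 .
\]
Hence the right side of
\[
\bar\lambda(s)=s+aE\bar\lambda(f(s+\xi))
\]
is a contraction on odd Lipschitz functions, normed by their Lipschitz constant. It preserves nondecreasing functions, so its fixed point has $\bar\lambda'\ge1$.

Put $\lambda(s)=s+a\bar\lambda(f(s))$. Then $\bar\lambda=E\lambda(\cdot+\xi)$, so every derivative of $\bar\lambda$ of order at least one is bounded. Define $r$ by $r'(f(s)-as)=-\bar\lambda(f(s))$. At $u=f(s)-as$,
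\[
r''(u)=\frac{\bar\lambda'(f(s))\,f'(s)}{a-f'(s)} .
\]
This is bounded above and away from zero, and each higher derivative of $r$ is bounded. So \eqref{eq:kappa} and (S) hold.

Let $V'=\lambda$. The minimum in \eqref{eq:bellman} is attained at $u=f(s)-as$, and its derivative in $s$ is $s+a\bar\lambda(f(s))=V'(s)$. Thus $V$ is a regular solution, and $f$ is the optimal closed loop by Proposition~\ref{prop:basic}.

On the interval $|s|\le1/(4a^2)$ we have $f'\ge a/2$ and $|f|\le1$. The state therefore remains in this interval for one more step with probability at least $c_0/a^2$, where $c_0>0$ is an absolute constant. Hence $\Lambda(p)\ge p\log(a/2)-\log(a^2/c_0)$, and
\[
p^\star\le\frac{\log(a^2/c_0)}{\log(a/2)} .
\]
This is less than $q$ for large $a$, and Theorem~\ref{thm:price} completes the proof.
\end{proof}

\begin{remark}
Three matters are not settled here. The constant in the threshold of Theorem~\ref{thm:threshold} is determined only within a factor of ten. The matching lower bound in Theorem~\ref{thm:price} is proved only under (S), whereas the upper bounds and the sufficient condition for contraction hold for any detectable plant. Finally, the input-constrained experiment of \cite{wang} has a finite horizon, a nonsmooth penalty and partly non-Gaussian disturbances, so it lies outside our assumptions.
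\end{remark}

\end{document}
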